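# Signs Match Floats: Order-Optimal Double-Binary Approximation of Low-Rank Adapters

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-rank double-binary adapter (LoRDBA) stores an $N\times M$ weight update as two sign matrices of inner dimension $R$ and three diagonal scales. For rank-$r$ factors that are signs of magnitude $\mu$ plus noise of size $\zeta$, its known guarantee is a relative error of order $(\zeta/\mu)\sqrt{\log(NM/\delta)}$, which does not improve with $R$. We replace this bound by $(\zeta/\mu)\,2^{-\Omega(R/r)}$ for every $R\ge r$, and show that this form is optimal. We then remove the factor model: every matrix of rank $r$ has a single-envelope adapter with relative Frobenius error $\varepsilon$ and $R=O(r\log(1/\varepsilon))$. This order is necessary for every $r\ge2$. The main ingredient is a set of reals of resolution $2^{-b}$ whose multiplication table is a weighted sum of only $O(b)$ rank-one sign matrices, built from differentials on a tower of curves over $\mathbb Q$. The constants are universal but very large.

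## 1 Introduction

LoRA adapts a frozen model through an update $AB^\top$ of small rank $r$ [1]. When many adapters are stored and served separately, the precision of $A$ and $B$ becomes a cost of its own. Fujisawa et al. [2] proposed LoRDBA, which uses two sign matrices and channel-wise scales instead. They proved that it reconstructs $AB^\top$ well when both factors are already close to multiples of random sign matrices.

That result leaves open what the format can represent in general, and what additional sign columns buy. The difficulty is the diagonal middle scale, which lets each sign column on the left meet only one sign row on the right. Writing both factors with $b$ binary digits takes $b$ bits per weight. Multiplying out the digits, however, takes $b^2r$ sign pairs. Karatsuba-type identities reduce this count, but they lose a constant factor at each level of recursion.

We show that $O(br)$ sign pairs suffice. The construction rounds the factors to a special alphabet on which multiplication has linear cost. Up to a constant factor, it therefore uses as few carrier bits as an ordinary $b$-bit LoRA. A counting argument gives a matching lower bound, even for several envelopes.

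| Target | Guarantee in [2] | This paper |
|---|---|---|
| Sign-plus-noise, $R=r$ | $C(\zeta/\mu)\sqrt{\log(2NM/\delta)}$ | $C\zeta/\mu$ |
| Sign-plus-noise, $R\ge r$ | the same bound | $C(\zeta/\mu)\,2^{-cR/r}$ |
| Any matrix of rank $r$ | none | $C\,2^{-cR/r}$ |
| Lower bounds | none | the same forms, with $2^{-4R/r}$ |

*Relative Frobenius errors. The first two rows use the hypotheses of [2], with $\mu=\min(\mu_A,\mu_B)$.*

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $A_{i:}$ for a row of $A$, and $s_1(W)\ge s_2(W)\ge\cdots$ for singular values. The norm $\|X\|_{\psi_2}$ is the infimum of those $t>0$ with $\mathbb E e^{X^2/t^2}\le2$. The letters $C,c$ denote positive universal constants that may change between occurrences.

**LoRDBA.** An adapter $\theta$ of *carrier rank* $R$ and *envelope rank* $\ell$ has carriers $B_1\in\{\pm1\}^{N\times R}$ and $B_2\in\{\pm1\}^{R\times M}$ and real scale vectors. It represents
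$$
\Delta W(\theta)=\sum_{e=1}^{\ell}\operatorname{diag}(\boldsymbol\alpha^{(e)})\,B_1\operatorname{diag}(\boldsymbol\beta^{(e)})\,B_2\operatorname{diag}(\boldsymbol\gamma^{(e)}).
$$
Padding with zero scales increases $R$ or $\ell$ without changing $\Delta W(\theta)$. All our constructions have $\ell=1$.

**Sign-plus-noise model.** As in [2], let $r\le\min(N,M)$ and
$$
A=\mu_A\sigma^A+\xi^A\in\mathbb R^{N\times r},\qquad B=\mu_B\sigma^B+\xi^B\in\mathbb R^{M\times r}. \tag{1}
$$
Here $\mu_A,\mu_B>0$ and $\sigma^A,\sigma^B$ are sign matrices. The entries of $\xi^A,\xi^B$ are independent, centered, independent of the signs, and of $\psi_2$-norm at most $\zeta$. Write $\mu_{\min}$ and $\mu_{\max}$ for the smaller and larger of $\mu_A,\mu_B$. The canonical adapter $\theta^\star$ has $R=r$ and $\Delta W(\theta^\star)=\mu_A\mu_B\,\sigma^A(\sigma^B)^\top$.

**The earlier guarantee.** Suppose that the signs are i.i.d. uniform, $\zeta\le\mu_{\max}$, and $\log(6NM/\delta)\le c_1r$ for a universal $c_1$. Theorem 1 of [2] states that, with probability at least $1-\delta-8/(NM)$,
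$$
\frac{\|AB^\top-\Delta W(\theta^\star)\|_F}{\|\Delta W(\theta^\star)\|_F}\le C\,\frac{\zeta}{\mu_{\min}}\sqrt{\log(2NM/\delta)}. \tag{2}
$$

## 3 Method

### 3.1 An Alphabet with Cheap Multiplication

**Definition 1 (Sign width).** The *sign width* $\operatorname{sw}(Z)$ of a real matrix $Z$ is the least $R$ such that $Z=\sum_{k\le R}\beta_k\mathbf s_k\mathbf t_k^\top$ with real $\beta_k$ and sign vectors $\mathbf s_k,\mathbf t_k$.

Sign width is subadditive. It does not increase when $Z$ is multiplied by a scalar, or when rows or columns are deleted or repeated. The matrix $\operatorname{diag}(\boldsymbol\alpha)Z\operatorname{diag}(\boldsymbol\gamma)$ is represented by a single-envelope adapter of carrier rank $\operatorname{sw}(Z)$.

**Proposition 1 (Multiplication alphabet).** *For every integer $b\ge1$ there is a finite set $\mathcal Q_b\subset\mathbb R$ such that:*

1. *for every $x\in[-1,1]$, both $[x-2^{-b},x]$ and $[x,x+2^{-b}]$ meet $\mathcal Q_b$;*
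2. *the multiplication table $(xy)_{x,y\in\mathcal Q_b}$ has sign width at most $Cb$.*

The proof is in Appendices E and F. We encode a number as the value, at one real point, of a differential on a curve of genus $\Theta(b)$. A product of two differentials is determined by a bounded number of Taylor coefficients at each of $\Theta(b)$ rational points. For suitable curves, exponentially many differentials have all these coefficients equal to *bounded integers*. Each product of two such coefficients then costs $O(1)$ sign pairs.

### 3.2 Flattening and Rounding

We first rewrite $AB^\top$ with inner dimension $3r$, so that no row of either factor has an unusually large coordinate. We then round each coordinate to the alphabet, independently and without bias. This gives the following statement, proved in Appendix C.1.

**Proposition 2 (Rounding with prescribed outer scales).** *Let $A\in\mathbb R^{N\times r}$ and $B\in\mathbb R^{M\times r}$ satisfy $|A_{i:}|\le\sqrt r\,\alpha_i$ and $|B_{j:}|\le\sqrt r\,\gamma_j$ for all $i,j$. For every integer $b\ge1$ there is a random matrix $Z$, always of sign width at most $Crb$, such that $\widehat W=\operatorname{diag}(\boldsymbol\alpha)Z\operatorname{diag}(\boldsymbol\gamma)$ satisfies*
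$$
\mathbb E\widehat W=AB^\top,\qquad \mathbb E\|\widehat W-AB^\top\|_F^2\le4^{-b}\,r\,|\boldsymbol\alpha|^2|\boldsymbol\gamma|^2 .
$$

## 4 Theoretical Analysis

**Intuition.** The first $r$ carriers record the signs in (1). After that, every further $O(r)$ carriers halve the error. No faster order is possible, because a row of the adapter has only $R$ bits and $\ell$ real numbers with which to describe $r$ coordinates.

**Theorem 1 (Expressivity in the sign-plus-noise model).** *Assume (1). Let $\delta\in(0,1)$, $\kappa=1+r^{-1}\log(1/\delta)$, and $R\ge r$. With probability at least $1-\delta$, there is a single-envelope adapter $\theta$ of carrier rank $R$ with*
$$
\|AB^\top-\Delta W(\theta)\|_F\le C\kappa\sqrt{NMr}\;\zeta\,(\mu_A+\mu_B+\zeta)\,2^{-cR/r}. \tag{3}
$$
*For $R=r$ one may take $\theta=\theta^\star$. If the signs are i.i.d. uniform and $\zeta\le\mu_{\max}$, then with probability at least $1-\delta-8/(NM)$,*
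$$
\frac{\|AB^\top-\Delta W(\theta)\|_F}{\|\Delta W(\theta^\star)\|_F}\le C\kappa\,\frac{\zeta}{\mu_{\min}}\,2^{-cR/r}. \tag{4}
$$

The rank hypothesis of (2) is not needed here. When it holds, $\kappa\le1+c_1$. Thus (4) removes the logarithm from (2) at $R=r$ and improves on it exponentially as $R/r$ grows.

**Theorem 2 (Expressivity for arbitrary updates).** *For every real matrix $W$ and every $\tau>0$, there is a single-envelope adapter $\theta$ of carrier rank $R$ with*
$$
R\le C\sum_{k:\,s_k(W)\ge\tau}\log_2\frac{2s_k(W)}{\tau},\qquad \|W-\Delta W(\theta)\|_F^2\le\sum_k\min\{s_k(W),\tau\}^2 .
$$
*In particular, if $\operatorname{rank}W\le r$ and $0<\varepsilon\le1/2$, then error at most $\varepsilon\|W\|_F$ is attained with $R\le Cr\log_2(1/\varepsilon)$.*

No incoherence or conditioning assumption is made, and the bound on $R$ does not involve $N$ or $M$.

**Theorem 3 (Converse).** *Let $R,\ell\ge1$ and suppose that $\eta=1-\ell/r-\ell R/N>0$. Fix $A_0\in\mathbb R^{N\times r}$, $B\in\mathbb R^{M\times r}$ of rank $r$, and $\zeta_0>0$. Let $A=A_0+\zeta_0G$, where $G$ has independent standard Gaussian entries. With probability at least $1-2e^{-Nr/2}$, every adapter of carrier rank $R$ and envelope rank $\ell$ satisfies*
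$$
\|AB^\top-\Delta W(\theta)\|_F\ge\zeta_0\,s_r(B)\sqrt{Nr}\,\bigl(c\,2^{-R/r}\bigr)^{1/\eta}.
$$

**Corollary 1 (Optimality).** *Let $r\ge2\ell$.*

1. *In (1), take i.i.d. uniform signs and Gaussian residuals of $\psi_2$-norm $\zeta$. Suppose $R\ge r$ and $\min(N,M)\ge C\ell R$. With probability at least $1-4e^{-c\min(N,M)}$, every adapter of carrier rank $R$ and envelope rank $\ell$ has Frobenius error at least $c\sqrt{NMr}\,\zeta\mu_{\max}2^{-4R/r}$.*
2. *Suppose $0<\varepsilon\le c$, $M\ge r$, and $N\ge\ell r\log_2(1/\varepsilon)$. Some $N\times M$ matrix of rank $r$ requires $R\ge\frac r8\log_2(1/\varepsilon)$ for relative error $\varepsilon$ at envelope rank $\ell$.*

**What the bounds determine.** For $\zeta\le\mu_{\max}$ and bounded $\kappa$, part 1 matches (3) apart from the leading constant and the constant in the exponent. Part 2 and Theorem 2 show that the worst-case carrier rank is $\Theta(r\log(1/\varepsilon))$. For large $N$, using up to $r/2$ envelopes does not change this order. The case $r=1$ must be excluded, since the outer scales then represent the update exactly.

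## 5 Related Work

**Binary matrix factorization.** The format comes from DBF [3] and MDBF [4], and the closest guarantee is (2). Without outer scales it is the signed cut decomposition of Riasanovsky and El Kazdadi [5], a variant of the Frieze–Kannan decomposition [6]. They observe exponential error decay for a greedy method and note that it would follow from a lower bound on the greedy coefficients. BiLoCo [7] proves monotonicity and a conditional cut-norm bound for that method. BQ-LoRA [8] studies norms and generalization of binary adapters. We know of no earlier unconditional $O(r\log(1/\varepsilon))$ bound for this format.

**Low-precision factors.** Saha et al. [9] analyze low-rank factorizations with multi-bit entries. Ordentlich and Polyanskiy [10] study quantized matrix products with general decoders. Neither setting restricts the decoder to a weighted inner product of sign vectors. Our flattening step is a two-sided form of Kashin's representation [11].

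**Multiplication by interpolation on curves.** The idea of multiplying by interpolation on curves of growing genus is due to Chudnovsky and Chudnovsky [12]; see [13] for the use of derivatives. Over a finite field, the evaluated quantities automatically lie in a bounded alphabet. Our contribution is to keep them bounded in characteristic zero while encoding real numbers to exponential precision. The passage from separated to dense sets uses the energy method for projections [14].

**Arithmetic towers.** Keller and Pagano [15] and Chenal [16] recently constructed infinite towers of covers of arithmetic surfaces using the Golod–Shafarevich inequality. We claim no novelty for the existence of such towers. Appendix F proves the power-series version we need by the same strategy of killing the Galois action on a pro-2 group. At the prime 2 it uses the patching method of Harbater [17] and Haran and Völklein [18].

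## 6 Conclusion

Two sign matrices and one envelope approximate every rank-$r$ update at the optimal order $R=\Theta(r\log(1/\varepsilon))$. In the sign-plus-noise model, the residual-to-magnitude ratio sets the error at $R=r$, and the optimal reconstruction error then decays exponentially in $R/r$.

**Limitations.** The constant in Proposition 1 is astronomically large. At the small values of $R/r$ used in practice, our upper bounds therefore contribute only the removal of the logarithm. The best constant in the exponent and an efficient encoder remain open. As in the analysis of [2], scales are real numbers, and we do not account for rounding them to fp16. We report no experiments.

## A Symbol Glossary

| Symbol | Meaning |
|---|---|
| $r,\ R,\ \ell$ | target rank, carrier rank, envelope rank |
| $\operatorname{sw},\ \mathcal Q_b$ | sign width, multiplication alphabet |
| $d,\ \Sigma,\ L$ | fixed parameters of the tower |
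| $X,\ H,\ n,\ g$ | a curve in the tower, its Galois group, degree and genus |
| $\Lambda$ | lattice of Néron differentials on $X$ |
| $\Phi(\cdot)$ | Frattini subgroup |

## B Background Results

We use the following known results. We also use the theorems of Riemann–Roch, Riemann–Hurwitz and Clifford, and Hilbert's irreducibility theorem.

**(B1) Kashin's theorem** [19, Ch. 6]. There is a universal $K_0\ge1$ with the following property. With probability greater than $1/2$, a uniformly random $2r$-dimensional subspace of $\mathbb R^{3r}$ satisfies $|w|\le K_0\|w\|_1/\sqrt r$ for all its vectors $w$.

**(B2) Sub-Gaussian estimates** [20, Prop. 2.6.1, Thm. 4.6.1]. If $\xi$ has independent centered coordinates of $\psi_2$-norm at most $\zeta$, then $\|\langle e,\xi\rangle\|_{\psi_2}\le C\zeta$ for every unit vector $e$. An $M\times r$ matrix with independent centered isotropic rows of universally bounded sub-Gaussian norm has $s_r\ge\sqrt M/2$ with probability at least $1-2e^{-cM}$, provided $M\ge Cr$.

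**(B3) Signal size** [2, App. C]. For i.i.d. uniform signs, $\|\sigma^A(\sigma^B)^\top\|_F^2\ge NMr/2$ with probability at least $1-8/(NM)$.

**(B4) Warren's bound** [21, §5]. A family of $m\ge p$ real polynomials of degree at most $2$ in $p$ variables realizes at most $(16em/p)^p$ sign patterns in $\{-,0,+\}^m$.

**(B5) Néron mapping property** [22, §7.2]. Let $\mathcal J/\mathbb Z$ be the Néron model of an abelian variety over $\mathbb Q$. Let $O\supset\mathbb Z_{(p)}$ be a discrete valuation ring with uniformizer $p$. Its residue field is separable over $\mathbb F_p$, and $\mathcal J(O)=\mathcal J(\operatorname{Frac}O)$.

**(B6) Bost's inequality** [23, Appendix]. The stable Faltings height of an abelian variety of dimension $g$ is at least $-Cg$. We use it as follows. Let $X/\mathbb Q$ have genus $g$, and let $\omega_1,\dots,\omega_g\in H^0(X,\Omega^1)$ be a basis of the invariant differentials on the Néron model of its Jacobian. Then
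$$
\det\Bigl(\tfrac i2\int_{X(\mathbb C)}\omega_j\wedge\overline{\omega_k}\Bigr)\le C^g .
$$
Indeed, $-\frac12\log\det$ is, up to $O(g)$, the Faltings height over $\mathbb Q$, which is at least the stable height.

**(B7) Fundamental groups** [24, Exp. XIII]. Let $\Sigma\subset\mathbb Z\setminus\{0\}$ be finite and nonempty. The maximal pro-2 quotient of $\pi_1(\mathbb P^1_{\overline{\mathbb Q}}\setminus\Sigma,0)$ is free on $|\Sigma|-1$ generators. It is unchanged by extending the algebraically closed base field. The action of $\operatorname{Gal}(\overline{\mathbb Q}/\mathbb Q)$ on it is unramified at each odd prime modulo which the points of $\Sigma\cup\{0\}$ are distinct.

**(B8) Pro-2 groups** [25, Prop. 5.5], [26, Ch. I]. The automorphisms of a finitely generated pro-2 group that act trivially on its Frattini quotient form a pro-2 group. A pro-2 group with generator rank $d\ge1$ and a presentation on $d$ generators with at most $d^2/4$ relations is infinite (Golod–Shafarevich).

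## C Expressivity: Proofs of Theorems 1 and 2

### C.1 Flattening and rounding

**Lemma 1 (Two-sided flattening).** *There are maps $u,v:\mathbb R^r\to\mathbb R^{3r}$ such that, for all $a,a'\in\mathbb R^r$,*
$$
\langle u(a),v(a')\rangle=\langle a,a'\rangle,\qquad \|u(a)\|_\infty,\ \|v(a)\|_\infty\le K_0|a|/\sqrt r .
$$

*Proof.* Take a uniformly random orthogonal decomposition $\mathbb R^{3r}=V\oplus E\oplus E'$ into $r$-dimensional subspaces. With positive probability, both $E^\perp$ and $E'^\perp$ satisfy (B1). Fix such a decomposition and identify $\mathbb R^r$ isometrically with $V$.

For $a\in V$, the functional $\langle a,\cdot\rangle$ on $(E^\perp,\|\cdot\|_1)$ has norm at most $K_0|a|/\sqrt r$. Hahn–Banach extends it to a vector $u(a)$ with the required sup norm and $u(a)-a\in E$. In the same way we obtain $v(a')\in a'+E'$. Orthogonality of the three subspaces gives the identity. ∎

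*Proof of Proposition 2.* Put $x_{ik}=u(A_{i:})_k/(K_0\alpha_i)$ and $y_{jk}=v(B_{j:})_k/(K_0\gamma_j)$, using $0$ when a denominator vanishes. These numbers lie in $[-1,1]$, and
$$
(AB^\top)_{ij}=K_0^2\,\alpha_i\gamma_j\sum_{k=1}^{3r}x_{ik}y_{jk}.
$$
Let $b'=b+\lceil\log_2(6K_0^2)\rceil$. By Proposition 1, we can round all these numbers independently and without bias to points $\hat x_{ik},\hat y_{jk}\in\mathcal Q_{b'}$ at distance at most $2^{-b'}$. Set $Z_{ij}=K_0^2\sum_k\hat x_{ik}\hat y_{jk}$.

For each $k$, the matrix $(\hat x_{ik}\hat y_{jk})_{i,j}$ selects rows and columns of the multiplication table. Hence $\operatorname{sw}(Z)\le3r\cdot Cb'\le Crb$.

For fixed $i,j$, the $3r$ errors $\hat x_{ik}\hat y_{jk}-x_{ik}y_{jk}$ are independent, centered, and bounded by $3\cdot2^{-b'}$. So $\operatorname{Var}Z_{ij}\le27K_0^4r4^{-b'}\le r4^{-b}$. Multiply by $\alpha_i^2\gamma_j^2$ and sum. ∎

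### C.2 Arbitrary updates

*Proof of Theorem 2.* For $j\ge0$, let $W_j=U_jS_jV_j^\top$ be the part of the singular value decomposition with singular values in $[2^j\tau,2^{j+1}\tau)$, and let $r_j$ be its rank. Ignore indices with $r_j=0$. Define common outer scales by
$$
\alpha_i^2=\sum_j\frac{|(U_j)_{i:}|^2}{2^{j+1}r_j},\qquad \gamma_i^2=\sum_j\frac{|(V_j)_{i:}|^2}{2^{j+1}r_j}.
$$
Then $|\boldsymbol\alpha|,|\boldsymbol\gamma|\le1$. The factors
$$
A^{(j)}=2^{-(j+1)/2}U_j,\qquad B^{(j)}=2^{-(j+1)/2}\,V_jS_j/(2^{j+1}\tau)
$$
satisfy the hypothesis of Proposition 2 with rank $r_j$, and $W_j=4^{j+1}\tau A^{(j)}B^{(j)\top}$.

Apply that proposition with $b=2(j+1)$, independently for each $j$. It gives an unbiased approximation of $W_j$ with mean squared error at most $r_j\tau^2$. These approximations share their outer scales. Their sum is therefore a single-envelope adapter of carrier rank at most $C\sum_jr_j(j+1)$. Its expected squared distance from $W$ is at most
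$$
\sum_{s_k<\tau}s_k^2+\sum_jr_j\tau^2=\sum_k\min\{s_k,\tau\}^2,
$$
so some outcome attains this bound. Since $j+1\le\log_2(2s_k/\tau)$ in group $j$, the first claim follows.

For the second claim, assume $W\ne0$ and take $\tau=\varepsilon\|W\|_F/\sqrt r$. The squared error is at most $r\tau^2=\varepsilon^2\|W\|_F^2$. By concavity,
$$
\sum_{s_k\ge\tau}\log_2\frac{2s_k}\tau\le\frac12\sum_{k\le r}\log_2\Bigl(1+\frac{4s_k^2}{\tau^2}\Bigr)\le\frac r2\log_2\Bigl(1+\frac4{\varepsilon^2}\Bigr)\le3r\log_2\frac1\varepsilon .\qquad∎
$$

### C.3 The sign-plus-noise model

**Lemma 2 (Concentration across rows).** *Let $\xi\in\mathbb R^{n\times r}$ have independent centered entries of $\psi_2$-norm at most $\zeta$, and let $U$ be a fixed matrix with $r$ columns. With probability at least $1-e^{-u}$,*
$$
\|U\xi^\top\|_F^2\le C\zeta^2\|U\|_F^2\,(n+u).
$$

*Proof.* Assume $U\ne0$. The variable $Y_j=|U\xi_{j:}^\top|^2/\|U\|_F^2$ is a convex combination of squares $\langle e,\xi_{j:}\rangle^2$ with $|e|=1$. By (B2) and Jensen's inequality, $\mathbb E\exp(Y_j/(C\zeta^2))\le2$. The $Y_j$ are independent, so $\mathbb E\exp(\sum_jY_j/(C\zeta^2))\le2^n$. Apply Markov's inequality. ∎

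*Proof of Theorem 1.* Condition on the signs, and put $\mathcal E=\sqrt{NMr}\,\zeta(\mu_A+\mu_B+\zeta)$.

*Step 1: the canonical adapter.* We have
$$
AB^\top-\Delta W(\theta^\star)=\mu_A\sigma^A(\xi^B)^\top+\xi^AB^\top .
$$
Let $u=\log(3/\delta)$, so that $u\le2\kappa r\le2\kappa\min(N,M)$. Apply Lemma 2 to $\xi^B$ with $U=\sigma^A$ and with $U=I_r$. Then apply it to $\xi^A$, conditionally on $B$, with $U=B$. With probability at least $1-\delta$,
$$
\|\sigma^A(\xi^B)^\top\|_F\le C\zeta\sqrt{\kappa NMr},\quad \|\xi^B\|_F\le C\zeta\sqrt{\kappa Mr},\quad \|\xi^AB^\top\|_F\le C\zeta\sqrt{\kappa N}\,\|B\|_F .
$$
Since $\|B\|_F\le\mu_B\sqrt{Mr}+\|\xi^B\|_F$, the error is at most $C\kappa\mathcal E$.

*Step 2: removing large residual rows.* Fix an integer $b\ge1$ and let $K=8(b+\kappa)$. Obtain $\bar\xi^A,\bar\xi^B$ by setting to zero every residual row whose squared norm exceeds $K\zeta^2r$. Let $\bar A,\bar B$ be the corresponding factors.

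For a residual row $\xi_{i:}$, the variable $Y=|\xi_{i:}|^2/\zeta^2$ satisfies $\mathbb Ee^Y\le2^r$. Using $Y\le e^{Y/2}$,
$$
\mathbb E\bigl[Y\mathbf 1_{\{Y>Kr\}}\bigr]\le2^re^{-Kr/2}\le\tfrac\delta2\,16^{-b}.
$$
By Markov's inequality, with probability at least $1-\delta$,
$$
\|A-\bar A\|_F\le4^{-b}\zeta\sqrt N,\qquad \|B-\bar B\|_F\le4^{-b}\zeta\sqrt M .
$$
Also $\|\bar A\|_F\le\sqrt{Nr}(\mu_A+\sqrt K\zeta)$, and similarly for $\bar B$. Hence $\|AB^\top-\bar A\bar B^\top\|_F\le C\sqrt K\,4^{-b}\mathcal E$.

*Step 3: encoding the residual.* Expand
$$
\bar A\bar B^\top=\Delta W(\theta^\star)+\mu_A\sigma^A(\bar\xi^B)^\top+\mu_B\bar\xi^A(\sigma^B)^\top+\bar\xi^A(\bar\xi^B)^\top .
$$
Apply Proposition 2 to each of the last three terms, with constant outer scales chosen from $\mu_A$, $\mu_B$ and $\sqrt K\zeta$. Absorb these constants into $Z$, and choose outcomes whose squared errors are at most their means.

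Adding $\Delta W(\theta^\star)$ gives a matrix of sign width at most $C_2rb$, for a universal $C_2\ge2$. Its distance from $\bar A\bar B^\top$ is at most $K2^{-b}\mathcal E$. Since $K\le16b\kappa$, its distance from $AB^\top$ is at most $C\kappa2^{-b/2}\mathcal E$.

*Step 4: conclusion.* If $R<C_2r$, use Step 1. Otherwise use Steps 2 and 3 with $b=\lfloor R/(C_2r)\rfloor$. This proves (3). For (4), divide by the lower bound on $\|\Delta W(\theta^\star)\|_F$ from (B3), and use $\mu_A+\mu_B+\zeta\le3\mu_{\max}$. ∎

## D Converse: Proof of Theorem 3

Put $D=Nr$ and $p=\ell(N+Rr)=(1-\eta)D$. Multiplying on the right by $B(B^\top B)^{-1}$ gives
$$
\|AB^\top-\Delta W(\theta)\|_F\ge s_r(B)\,\Bigl\|A-\sum_e\operatorname{diag}(\boldsymbol\alpha^{(e)})B_1C_e\Bigr\|_F
$$
for some $C_e\in\mathbb R^{R\times r}$. For fixed $B_1$, consider the map
$$
F\bigl((\boldsymbol\alpha^{(e)},C_e)_e\bigr)=\zeta_0^{-1}\Bigl(\sum_e\operatorname{diag}(\boldsymbol\alpha^{(e)})B_1C_e-A_0\Bigr).
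$$
It is a polynomial map $\mathbb R^p\to\mathbb R^D$ of degree at most $2$. It suffices to bound from below the distance from $G$ to its image, simultaneously for all $B_1$.

Let $k\ge1$ be an integer. By a volume comparison, the ball of radius $3\sqrt D$ meets at most $C^D$ unit lattice cubes. Divide each of them into cells of side $1/k$. Within one cube, the cell containing a value of $F$ is determined by the signs of at most $2kD$ polynomials of degree at most $2$. By (B4) and $(D/p)^p\le e^D$, the image of $F$ meets at most $C^Dk^p$ cells in all these cubes together.

Suppose $\|G\|_F\le2\sqrt D$ and $G$ is within $\sqrt D/k$ of the image. Then $G$ is within $2\sqrt D/k$ of the center of one of these cells. A ball of this radius has Gaussian measure at most $(C/k)^D$. A union bound over the cells and over $B_1$ bounds the probability of this event by
$$
2^{NR}\,C_3^D\,k^{-\eta D},
$$
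for a universal $C_3\ge1$. Choose $k=\lceil(eC_32^{R/r})^{1/\eta}\rceil$, so that this probability is at most $e^{-D}$. Finally, $\Pr[\|G\|_F>2\sqrt D]\le e^{-D/2}$ and $1/k\ge(c2^{-R/r})^{1/\eta}$. ∎

*Proof of Corollary 1.* For part 1, transposing if necessary, assume $\mu_B=\mu_{\max}$. The residual variance is $3\zeta^2/8$. By (B2), $s_r(B)\ge\mu_B\sqrt M/2$ with probability at least $1-2e^{-cM}$. Condition on $B$ and $\sigma^A$, and apply Theorem 3 with $A_0=\mu_A\sigma^A$. Here $\eta\ge1/4$.

For part 2, take $A=G$, let $B$ have orthonormal columns, and put $R_0=\lfloor\frac r8\log_2(1/\varepsilon)\rfloor$. Again $\eta\ge1/4$. With positive probability, $G$ has rank $r$, $\|G\|_F\le2\sqrt{Nr}$, and the conclusion of Theorem 3 holds for $R_0$. Every adapter of carrier rank at most $R_0$ then has relative error at least $c2^{-4R_0/r}\ge c\sqrt\varepsilon$. This exceeds $\varepsilon$ when $\varepsilon$ is small enough. ∎

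## E The Multiplication Alphabet: Proof of Proposition 1

### E.1 The curves

For a power of two $d$, let $S$ be the set of primes up to $9d$. Since $|S|=o(d)$, we may fix $d\ge8$ with
$$
|S|+2\le d/8. \tag{5}
$$
Define
$$
\Sigma=\{i,\ i-8d:1\le i\le d\},\qquad \Psi(t)=\prod_{z\in\Sigma}(t-z),\qquad L=|\Psi(0)|,\qquad T=t/L .
$$
These choices are made once, so constants depending on them are universal. Appendix F proves the following.

**Proposition 3 (A tower with bounded denominators).** *There is a field $F_0$ such that, for every power of two $n\ge2^d$, there is a field $F$ with $\mathbb Q(t)\subset F_0\subset F\subset\mathbb Q((t))$ and the following properties.*

1. *$F/\mathbb Q(t)$ is Galois of degree $n$ and unramified outside $\Sigma$.*
2. *If $H$ is its Galois group, then $F_0$ is the fixed field of $\Phi(H)$, and $H/\Phi(H)\cong\mathbb F_2^d$.*
3. *$F\subset\operatorname{Frac}\mathbb Z_p[[T]]$ for every prime $p$.*

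Let $X/\mathbb Q$ be the smooth projective curve with function field $F$, and let $g$ be its genus. Since $F\subset\mathbb Q((t))$, the curve is geometrically connected and has $n$ rational points above $t=0$, indexed by $H$.

By Kummer theory, a geometric $\mathbb F_2^d$-cover of the line has at least $d+1$ branch points. Riemann–Hurwitz therefore gives
$$
-2n+(d+1)n/2\le2g-2\le-2n+2dn .
$$
With $m=4d$, it follows that
$$
n\le g\le dn,\qquad 4g-4<nm. \tag{6}
$$

By Hilbert's irreducibility theorem, fix an integer $q\ge2$ such that $t=1/q$ has a single closed point above it in $F_0$. This choice does not depend on $n$. A decomposition group at $1/q$ in $H$ surjects onto $H/\Phi(H)$, so it equals $H$. Thus the fiber of $X$ above $1/q$ is a single closed point $\mathfrak D$ of degree $n$.

### E.2 Integral expansions

Let $\Lambda\subset H^0(X,\Omega^1)$ be the lattice of invariant differentials on the Néron model $\mathcal J$ of the Jacobian of $X$. It has rank $g$. Give it the norm $\|\omega\|^2=\frac i2\int_{X(\mathbb C)}\omega\wedge\bar\omega$. Complex conjugation on $X(\mathbb C)$ shows that the associated Hermitian form is real on $\Lambda$. By (B6),
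$$
\operatorname{covol}\Lambda\le C^g. \tag{7}
$$
For $\omega=f\,dT\in\Lambda$ and $h\in H$, write $f_h=h(f)=\sum_{j\ge0}f_{h,j}T^j$. These are the expansions of $\omega/dT$ at the points above $0$.

**Lemma 3 (Integrality).** *All $f_{h,j}$ are integers.*

*Proof.* Fix a prime $p$. By Proposition 3, $h$ embeds $F$ in $\operatorname{Frac}\mathbb Z_p[[T]]$, compatibly with $d/dT$. Composing with an Abel–Jacobi map defined over $\mathbb Q$ gives a point of the Jacobian over this field.

Let $O$ be the localization of $\mathbb Z_p[[T]]$ at a height-one prime. The point extends to $\operatorname{Spec}O\to\mathcal J$. At the prime $(p)$ this follows from (B5). At any other prime, $O$ contains $\mathbb Q$, and it follows from properness of the Jacobian.

The derivation $d/dT$ preserves $O$. Contracting it with the pullback of $\omega$ gives $f_h\in O$. Since $\mathbb Z_p[[T]]$ is normal, it is the intersection of these localizations, so $f_h\in\mathbb Z_p[[T]]$. This holds for every $p$, and the coefficients are rational. ∎

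The disc $|t|<1$ contains no branch point, so its preimage consists of $n$ disjoint discs. Hence each $f_h$ is holomorphic on $|T|<1/L$, and
$$
\|\omega\|^2\ge\sum_h\int_{|T|<1/L}|f_h|^2=\pi\sum_{h,j}\frac{f_{h,j}^2}{(j+1)L^{2j+2}} .
$$
Define
$$
\operatorname{jet}(\omega)=(f_{h,j})_{h\in H,\ 0\le j<m}\in\mathbb Z^{nm},\qquad T_0=\frac1{qL},\qquad x(\omega)=f_1(T_0)\in\mathbb R,
$$
where $1$ is the identity of $H$. The last inequality, and the mean value inequality on discs of radius $1/(2L)$ about $T_0$, give
$$
|\operatorname{jet}(\omega)|\le C_4\|\omega\|,\qquad \sum_hf_h(T_0)^2\le C\|\omega\|^2, \tag{8}
$$
with a universal $C_4\ge1$. The jet map is injective, because a nonzero differential has only $2g-2<nm$ zeros.

### E.3 A short bilinear identity

**Lemma 4.** *Let $\mathcal S\subset\Lambda$ be finite, and suppose all its jets have entries in $[-K,K]$ for an integer $K\ge1$. Then the multiplication table of $x(\mathcal S)$ has sign width at most $4K^2m^2n$.*

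*Proof.* A nonzero holomorphic quadratic differential has $4g-4$ zeros. By (6), it is determined by its first $m$ Taylor coefficients at the $n$ points above $0$. Every real linear functional on $H^0(X,(\Omega^1)^{\otimes2})\otimes\mathbb R$ is therefore a linear combination of these coefficients.

Apply this to evaluation at $T_0$ on the first disc. There are reals $\beta_{h,j}$ such that, for all $\omega=f\,dT$ and $\tilde\omega=\tilde f\,dT$ in $\Lambda$,
$$
x(\omega)\,x(\tilde\omega)=\sum_{h\in H}\sum_{j<m}\beta_{h,j}\sum_{i=0}^jf_{h,i}\,\tilde f_{h,j-i}.
$$
There are at most $nm^2$ products on the right. Every integer in $[-K,K]$ is half the sum of $2K$ signs. Thus each product, as a matrix indexed by $\mathcal S\times\mathcal S$, has sign width at most $4K^2$. ∎

### E.4 Many separated values

**Lemma 5.** *There is a set $\mathcal X\subset\mathbb R$ of diameter at most $1$, with at least $2^n$ points at mutual distance at least $C^{-n}$, whose multiplication table has sign width at most $Cn$.*

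*Proof. Step 1: the kernel of $x$.* Since $\mathfrak D$ is a single closed point, $x(\omega)=0$ holds exactly when $\omega$ vanishes along $\mathfrak D$. By Riemann–Roch, the kernel of $x$ in $\Lambda$ has rank
$$
h^0(\Omega^1(-\mathfrak D))=h^0(\mathfrak D)-n+g-1 .
$$
If this number is positive, Clifford's theorem gives $h^0(\mathfrak D)\le n/2+1$. If it is zero, recall that $g\ge n$. In both cases the rank is at most $g-n/2$.

*Step 2: many bounded jets.* Let $\rho\ge1$ be a constant to be chosen. The constants in Steps 2 and 3 do not depend on it.

A ball of radius $\rho\sqrt n$ in $\Lambda\otimes\mathbb R$ contains a cube of side $2\rho/\sqrt d$. By (7) and averaging, some translate of the ball contains at least $(c\rho)^g$ lattice points. Translate these points so that one of them is $0$. Their norms and mutual distances are then at most $2\rho\sqrt n$.

Put $K=\lceil2C_4\rho\rceil$. By (8), the integer vectors $\lfloor\operatorname{jet}(\omega)/K\rfloor$ have $\ell_1$-norm at most $\sqrt{nm}\sqrt n+nm\le2nm$. There are at most $2^{nm}\binom{3nm}{nm}\le16^{nm}$ such vectors. Keep the most frequent one, and translate again so that one of the retained points is $0$. We obtain $\mathcal S\subset\Lambda$ with
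$$
0\in\mathcal S,\qquad |\mathcal S|\ge16^{-nm}(c\rho)^g,\qquad \operatorname{diam}\mathcal S\le2\rho\sqrt n .
$$
Every jet coordinate takes at most $K$ values on $\mathcal S$, all in $[-K,K]$.

*Step 3: many distinct values.* By Step 1, the jets in a level set of $x$ lie in an affine subspace of dimension at most $g-n/2$. A point of that subspace is determined by that many suitable coordinates. So a level set contains at most $K^{g-n/2}$ points of $\mathcal S$. Using $g\le dn$ and $K\le C\rho$,
$$
|x(\mathcal S)|\ge\frac{16^{-nm}(c\rho)^g}{K^{g-n/2}}\ge C^{-n}\rho^{n/2}.
$$
Fix a universal $\rho$ for which this is at least $2^n$. Then $K$ is universal too, and Lemma 4 bounds the sign width by $Cn$.

*Step 4: separation.* Let $\omega=f\,dT$ be a difference of two elements of $\mathcal S$ with $x(\omega)\ne0$. At a point of ramification index $e>1$, the function $f$ has a pole of order at most $e-1$, while $\Psi(t)$ vanishes to order $e$. At all other points, including those above infinity, $f$ is regular. Hence
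$$
P(T)=\Psi(LT)^n\prod_{h\in H}f_h(T)
$$
is a polynomial of degree at most $2dn$. Its coefficients are integers by Lemma 3.

The numbers $f_h(T_0)$ are the conjugates of the nonzero number $x(\omega)$. Therefore $P(T_0)\ne0$, and so $|P(T_0)|\ge(qL)^{-2dn}$. On the other hand, (8) gives $\sum_hf_h(T_0)^2\le Cn$. By the arithmetic–geometric mean inequality, $\prod_{h\ne1}|f_h(T_0)|\le C^n$. It follows that $|x(\omega)|\ge C^{-n}$.

Finally, (8) bounds the diameter of $x(\mathcal S)$ by $C\sqrt n$. Dividing by this bound gives $\mathcal X$. ∎

### E.5 From separated sets to dense sets

**Lemma 6.** *For every $a\in(0,1/2]$ there are $k_a$ and $C_a$ with the following property. Let $0<\epsilon<1$, and let $\mathcal X\subset\mathbb R$ be $\epsilon$-separated, with diameter at most $1$ and $|\mathcal X|\ge\epsilon^{-2a}$. Then there are reals $\lambda_1,\dots,\lambda_{k_a}$ such that every point of $[-2,2]$ is within $C_a\epsilon^{a/2}$ of $\lambda_1\mathcal X+\dots+\lambda_{k_a}\mathcal X$.*

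*Proof. Step 1: a well-spread piece.* Choose a closed interval $I$, of length $\rho\in[\epsilon,1]$, that maximizes $|\mathcal X\cap I|/\rho^a$. The maximum is at least $\epsilon^{-2a}$, so
$$
\epsilon^{-a}\le|\mathcal X\cap I|\le2\rho/\epsilon .
$$
Thus $h=\epsilon/\rho$ satisfies $h\le\min\{1,2\epsilon^a\}$. Map $I$ affinely onto $[0,1]$, and let $\mu$ be the uniform measure on the image of $\mathcal X\cap I$. By maximality, $\mu(J)\le|J|^a$ for every interval $J$ of length at least $h$.

*Step 2: Fourier decay.* Let $\lambda$ be standard Gaussian and $0<|u|\le1/h$. Dividing the line into intervals of length $1/|u|$ gives
$$
\mathbb E|\hat\mu(\lambda u)|^2=\iint e^{-u^2(y-y')^2/2}\,d\mu(y)\,d\mu(y')\le2|u|^{-a}\sum_{j\ge0}e^{-j^2/2}\le4|u|^{-a}.
$$
Let $k=\lceil3/a\rceil$, and take independent standard Gaussians $\lambda_1,\dots,\lambda_k$. Given these, let $\nu$ be the law of $\sum_i\lambda_i(Y_i-Y_i')$, where all $Y_i,Y_i'$ are independent with law $\mu$. Then
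$$
\hat\nu(u)=\prod_i|\hat\mu(\lambda_iu)|^2\ge0,\qquad \mathbb E\hat\nu(u)\le\min\{1,4^k|u|^{-3}\}\quad(|u|\le1/h).
$$
We can therefore fix the $\lambda_i$ so that, for some $K\ge1$ depending only on $a$,
$$
\sum_i|\lambda_i|+\int_{|u|\le1/h}|u|\,\hat\nu(u)\,du\le K .
$$

*Step 3: density.* Convolve $\nu$ with the Fejér kernel $h(1-\cos(z/h))/(\pi z^2)$, which is at most $h/z^2$. The result is
$$
\varphi(z)=\frac1{2\pi}\int(1-h|u|)_+\,\hat\nu(u)\cos(uz)\,du .
$$
Since $\nu$ is supported in $[-K,K]$, we have $\hat\nu(u)\ge1/2$ for $|u|\le1/K$. Integrating over $|u|\le1/(2K)$ gives $\varphi(0)\ge1/(8\pi K)$. Also $|\varphi'|\le K/(2\pi)$. Hence $\varphi(z)\ge1/(16\pi K)$ whenever $|z|\le1/(8K^2)$.

The bound on the kernel gives $\varphi(z)\le h/\operatorname{dist}(z,\operatorname{supp}\nu)^2$. So every such $z$ is within $\sqrt{16\pi Kh}$ of $\operatorname{supp}\nu$. This support is contained in $\sum_i(\lambda_i/\rho)(\mathcal X-\mathcal X)$, a sum of $2k$ dilates of $\mathcal X$. Multiplying by $16K^2$ proves the lemma. ∎

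*Proof of Proposition 1.* Take $\mathcal X$ from Lemma 5, with separation $\epsilon=C_5^{-n}$ for a universal $C_5\ge2$. Choose the universal number $a$ with $\epsilon^{-2a}=2^n$. Lemma 6 gives a set $\mathcal Q=\sum_{i\le k_a}\lambda_i\mathcal X$ that comes within $C2^{-n/4}$ of every point of $[-2,2]$.

Choose a power of two $n\ge2^d$ with $n\le Cb$ and $C2^{-n/4}\le2^{-b-1}$. Approximating the points $x\pm2^{-b-1}$ proves part 1.

For part 2, fix one representation of each element of $\mathcal Q$ and expand the product of two such sums. The table of $\mathcal Q$ becomes a linear combination of $k_a^2$ matrices, each selecting rows and columns of the table of $\mathcal X$. Its sign width is at most $k_a^2Cn\le Cb$. ∎

## F The Tower: Proof of Proposition 3

All algebraic functions below are viewed as Laurent series at $t=0$. Fix an embedding $\overline{\mathbb Q}\subset\overline{\mathbb Q}_2$. Call a field *2-bounded* if it lies in the compositum $\overline{\mathbb Q}_2\cdot\operatorname{Frac}\mathbb Z_2[[T]]$.

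### F.1 Patching at the prime 2

**Lemma 7.** *Let $H$ be a finite 2-group generated by involutions $\iota_1,\dots,\iota_d$ whose images form a basis of $H/\Phi(H)$. Then $\overline{\mathbb Q}_2(t)$ has a 2-bounded Galois extension with group $H$, unramified outside $\Sigma$.*

*Proof. Step 1: a Banach algebra.* Put $w_i=d/(t-i)$. For $i\ne j$,
$$
w_iw_j=\frac d{i-j}(w_i-w_j),\qquad \frac d{i-j}\in\mathbb Z_2,
$$
because $d$ is a power of two and $|i-j|<d$. Thus the $\mathbb Z_2$-span of $1$ and the powers $w_i^k$, $k\ge1$, is a ring. Let $\mathcal R$ be the completion of $\mathbb Q_2[w_1,\dots,w_d]$ for the maximum 2-adic norm of the coefficients in this basis. It is an ultrametric Banach algebra.

Let $\pi_i$ be the coordinate projection onto the positive powers of $w_i$. Its kernel $\mathcal R_i$ is the closed subalgebra generated by the $w_j$ with $j\ne i$, and $\bigcap_i\mathcal R_i=\mathbb Q_2$. By the product formula above, an element of $\mathcal R_i[w_i]$ involves only finitely many powers of $w_i$. Therefore
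$$
\bigcap_i\mathcal R_i[w_i]=\mathbb Q_2[w_1,\dots,w_d]. \tag{9}
$$
Since $w_i=-(d/i)(1-(L/i)T)^{-1}\in\mathbb Z_2[[T]]$, Taylor expansion extends to a ring homomorphism $\mathcal R\to\mathbb Z_2[[T]][1/2]$.

*Step 2: a factorization.* The binomial series defines $y_i=(1+8w_i)^{1/2}\in\mathcal R$, with $\|y_i^{\pm1}-1\|\le1/4$. Note that $y_i^2=(t-i+8d)/(t-i)$. In the group algebra $\mathcal R[H]$, with the maximum norm, set
$$
Z_i=\frac{1+\iota_i}2+y_i\,\frac{1-\iota_i}2 .
$$
Then $\|Z_i^{\pm1}-1\|\le1/2$. By contraction, the equation
$$
Y=1-\sum_i\pi_i\bigl((Z_i^{-1}-1)Y\bigr) \tag{10}
$$
has a unique solution $Y=\sum_hY_hh\in\mathcal R[H]$, and $\|Y-1\|\le1/2$. Applying $\pi_i$ to (10) gives $\pi_i(Z_i^{-1}Y)=0$. Hence $Y=Z_iY^{(i)}$ with $Y^{(i)}\in\mathcal R_i[H]$. This factor is invertible in $\mathcal R_i[H]$, since it is within $1/2$ of $1$.

Let $\chi_i:H\to\{\pm1\}$ be the character with $\chi_i(\iota_j)=-1$ exactly when $j=i$. Applying $\chi_i$ to (10) gives the equation $z=1-\pi_i((y_i^{-1}-1)z)$ for $z=\chi_i(Y)$. Its unique solution is $y_i$, so $\chi_i(Y)=y_i$.

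*Step 3: invariants are rational.* Let $I$ be a polynomial over $\mathbb Q_2$ in the coordinates of the group algebra, invariant under left multiplication by $H$. Formally replacing $y_i$ by $-y_i$ replaces $Z_i$ by $\iota_iZ_i$. So $I(Z_iY^{(i)})$ is an even polynomial in $y_i$ over $\mathcal R_i$, and lies in $\mathcal R_i[w_i]$. By (9), $I(Y)\in\mathbb Q_2[w_1,\dots,w_d]$. Taking elementary symmetric functions shows that every $Y_h$ is integral over this ring.

Let $\det$ denote the determinant of left multiplication on the group algebra. Since $\det Z_i=y_i^{|H|/2}$, the unit $\det Y/\prod_jy_j^{|H|/2}$ lies in every $\mathcal R_i$. It is therefore a nonzero constant.

*Step 4: the extension.* Map the $Y_h$ into $\mathbb Z_2[[T]][1/2]$, and let $E$ be the field they generate over $\overline{\mathbb Q}_2(t)$. It is 2-bounded. Invariant polynomials separate the orbits of a finite group, so each conjugate of $Y$ is $hY$ for some $h\in H$. This $h$ is unique because $Y$ is invertible. Hence $E$ is Galois, and its group is identified with a subgroup of $H$.

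The $y_i=\chi_i(Y)$ have disjoint branch loci, so they generate an extension of degree $2^d$. The subgroup therefore surjects onto $H/\Phi(H)$, and so equals $H$.

At a place outside $\Sigma$, the $Y_h$ are regular and $\det Y$ is nonzero, by Step 3. The reduction $\bar Y$ is thus invertible. An inertia element gives $h\bar Y=\bar Y$, which forces $h=1$. So the place is unramified. ∎

### F.2 Descent to $\mathbb Q$

Let $\mathcal M\subset\overline{\mathbb Q}((t))$ be the maximal pro-2 extension of $\overline{\mathbb Q}(t)$ unramified outside $\Sigma$, and let $\Pi$ be its Galois group. By (B7), $\Pi$ has free generators $x_1,\dots,x_{2d-1}$. Let $\Gamma$ be the pro-2 group $\langle\iota_1,\dots,\iota_d\mid\iota_i^2=1\rangle$.

For each open normal subgroup $U\subset\Phi(\Gamma)$ of $\Gamma$, consider the continuous surjections $\Pi\to\Gamma/U$ whose kernel has a 2-bounded fixed field. This set is finite, and it is nonempty by Lemma 7 and (B7). These sets form an inverse system. Its limit is nonempty, so there is a surjection $\phi:\Pi\to\Gamma$ whose kernel has a 2-bounded fixed field.

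The group $\operatorname{Gal}(\overline{\mathbb Q}/\mathbb Q)$ acts on $\mathcal M$ through the coefficients of series, and
$$
\operatorname{Gal}(\mathcal M/\mathbb Q(t))=\Pi\rtimes\operatorname{Gal}(\overline{\mathbb Q}/\mathbb Q).
$$
The fixed field of $\Phi(\Pi)$ is generated by the series $\sqrt{(1-t/z)/(1-t/z')}$ with $z,z'\in\Sigma$. These have rational coefficients, so the Galois action on $\Pi/\Phi(\Pi)$ is trivial. By (B8), the image $\mathcal I$ of the action in $\operatorname{Aut}\Pi$ is a pro-2 group.

Points of $\Sigma\cup\{0\}$ differ by less than $9d$. By (B7), the extension of $\mathbb Q$ cut out by $\mathcal I$ is unramified at all primes outside $S$. Its quadratic subfields lie in $\mathbb Q(\sqrt{-1},\sqrt p:p\in S)$. Hence $\mathcal I$ has at most $|S|+1$ topological generators $\sigma_j$.

Let $\mathcal G$ be the quotient of $\Gamma$ by the closed normal subgroup generated by the elements $\phi(\sigma_j(x_k)x_k^{-1})$. These elements lie in $\Phi(\Gamma)$, so $\mathcal G$ has generator rank $d$. By (5), its number of relations is at most
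$$
d+(2d-1)(|S|+1)<2d(|S|+2)\le d^2/4 .
$$
By (B8), $\mathcal G$ is infinite.

Let $\psi:\Pi\to\mathcal G$ be the induced map. We have $\psi\circ\sigma_j=\psi$, since both sides agree on the $x_k$. The elements $\sigma\in\mathcal I$ with $\psi\circ\sigma=\psi$ form a closed subgroup, so this identity holds for all of $\mathcal I$. Consequently $(x,\sigma)\mapsto\psi(x)$ is a surjective homomorphism $\operatorname{Gal}(\mathcal M/\mathbb Q(t))\to\mathcal G$.

The fixed field $F_\infty$ of its kernel is Galois over $\mathbb Q(t)$ with group $\mathcal G$. It is fixed by the action on coefficients, so it lies in $\mathbb Q((t))$. It is also 2-bounded and unramified outside $\Sigma$.

Let $F_0$ be the fixed field of $\Phi(\mathcal G)$. Chief factors of finite 2-groups have order two. So for every power of two $n\ge2^d$, the group $\mathcal G$ has an open normal subgroup of index $n$ contained in $\Phi(\mathcal G)$. Its fixed field $F$ satisfies parts 1 and 2 of Proposition 3.

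### F.3 Bounded denominators

*The prime 2.* Since $F$ is finitely generated and 2-bounded, it lies in $K\cdot\operatorname{Frac}\mathbb Z_2[[T]]$ for a finite extension $K/\mathbb Q_2$. A $\mathbb Q_2$-basis of $K$ containing $1$ remains linearly independent over $\mathbb Q_2((T))$. As $F\subset\mathbb Q_2((T))$, it follows that $F\subset\operatorname{Frac}\mathbb Z_2[[T]]$.

*Odd primes.* Let $\mathcal A=\mathbb Z_p[[T]][1/p]$, a principal ideal domain. It contains $\mathbb Q[t,1/\Psi]$, because
$$
\Psi(LT)=\Psi(0)\prod_{z\in\Sigma}\bigl(1-(L/z)T\bigr)
$$
is a unit of $\mathcal A$. The field $F$ is obtained from $\mathbb Q(t)$ by a chain of quadratic extensions. We show by induction that each field in the chain lies in $\operatorname{Frac}\mathcal A$.

Suppose $F'\subset\operatorname{Frac}\mathcal A$, and let $F'(\sqrt u)$ be the next field. The integral closure $\mathcal O$ of $\mathbb Q[t,1/\Psi]$ in $F'$ lies in $\mathcal A$, since $\mathcal A$ is integrally closed. The extension is unramified over $\mathcal O$, so $u\mathcal O$ is the square of a fractional ideal. That ideal becomes principal in $\mathcal A$. Hence
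$$
u=v^2\,u_0\,(1+Tw),\qquad v\in\operatorname{Frac}\mathcal A,\quad u_0\in\mathbb Q_p^\times,\quad w\in\mathbb Z_p[[T]].
$$
Since $p$ is odd, $1+Tw$ is a square in $\mathbb Z_p[[T]]$. Since $\sqrt u\in\mathbb Q((T))$, the constant $u_0$ is a square in $\mathbb Q_p((T))$, and hence in $\mathbb Q_p$. Therefore $\sqrt u\in\operatorname{Frac}\mathcal A$. This proves part 3 of Proposition 3. ∎
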